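# A Short Proof of the Strong Antithetic Variance Reduction Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashemi, Lee, and Makur quantified the variance that antithetic sampling saves when the integrand is strongly isotonic. Their proof establishes a univariate inequality and lifts it by conditioning and induction on the dimension. In this note, we prove their theorem, with the same hypotheses and constant, by a single four-step calculation. The calculation passes from an independent pair of samples to an antithetic pair one coordinate at a time, using a resampling device of Chatterjee, and bounds each increment pointwise. It requires no induction, conditional expectation, or auxiliary correlation inequality.**

***Index Terms*—Variance reduction, antithetic variates, strongly isotonic functions, resampling.**

## I. Introduction

The antithetic variates method [1] lowers the variance of a Monte Carlo estimator by drawing samples in negatively correlated pairs. For example, let $U\sim\mathsf{Unif}(0,1)$ and let $g:[0,1]\to\mathbb{R}$ be monotone. Then $(g(U)+g(1-U))/2$ is an unbiased estimator of $\int_0^1 g(t)\,\mathrm{d}t$. Its variance is at most $\operatorname{var}(g(U))/2$, which is the variance obtained from two independent samples.

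This classical comparison does not say how much is gained. Hashemi, Lee, and Makur [2] (see [3] for the conference version) gave an answer for functions with $d$ i.i.d. inputs and $p$ outputs. If every output grows at rate at least $c$ in every input, then the gain is at least $c^2\tau pd/2$, where the *antithetic index* $\tau$ depends only on the input distribution. This *strong antithetic variance reduction inequality* [2, Theorems 5 and 6] is their main theorem, and it underlies their applications to integration, function approximation, and stochastic optimization.

The proof in [2], which is the only earlier one we know of, has three stages. The first is a covariance inequality for two univariate functions [2, Theorem 4]. The second is an induction on $d$. It conditions on all inputs but one, applies the first stage to two sections of the function, identifies the two resulting partial averages, and notes that they inherit strong isotonicity. The third is a sum over outputs. We show that the first two stages can be replaced by one calculation of about the length of the first stage alone.

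### A. Main Contributions

1) We give a direct and self-contained proof of the strong antithetic variance reduction inequality (Theorem 1). It forms no sections or partial averages, and its only estimate is the product of two instances of the hypothesis.
2) We observe that the same calculation allows each input its own distribution and growth rates, and that the resulting constant is sharp (Proposition 2).

### B. Related Literature

The qualitative inequality, corresponding to $c=0$, is a standard consequence of Harris's inequality [4], [5], which is itself usually proved by induction; see, e.g., [6, Lemma 4 and Corollary 5]. The optimality of antithetic and common random numbers is studied in [7], [8]. The argument in [8] also changes a coupling one coordinate at a time, by conditioning and induction.

The tools that we use are known. Steps (a) and (b) of our calculation are the telescoping and swapping argument behind Chatterjee's covariance identity [9, Lemma 2.3]; a version for variances with a fixed order of coordinates is stated in [10, Lemma 1]. We carry out this argument in full instead of quoting it. Steps (c) and (d) are Chebyshev's independent-copy argument, in the quantitative form used for one variable in [2, Theorem 4]. Our observation is that, after the swap, this pointwise estimate applies directly in every dimension.

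### C. Outline

Section II contains the definitions and statements, Section III contains the proofs, and Section IV concludes. The Appendix, on which nothing else depends, explains how the theorem relates to Harris's inequality.

## II. Main Results

### A. Preliminaries

All functions are taken to be Borel measurable. The variance of a random vector means the sum of the variances of its entries, and inequalities between vectors are entry-wise.

For a cumulative distribution function (CDF) $F$, write $F^{-1}(u)\triangleq\inf\{x\in\mathbb{R}:F(x)\ge u\}$. We use three elementary facts about this quantile function [11]:

- $F^{-1}$ is non-decreasing, and it is finite on $(0,1)$.
- If $U\sim\mathsf{Unif}(0,1)$, then $F^{-1}(U)$ has CDF $F$.
- If $F$ is continuous, then $F(F^{-1}(u))=u$ for all $u\in(0,1)$.

The next two definitions come from [2].

**Definition 1** (Antithetic map and index)**.** Let $Z$ have CDF $F$ and finite second moment. Its *antithetic map* and *antithetic index* are

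$$a(z)\triangleq F^{-1}(1-F(z)),\qquad \tau\triangleq-\operatorname{cov}(Z,a(Z)).$$

For vectors, we write $\boldsymbol{a}(\boldsymbol{x})\triangleq(a(x_1),\dots,a(x_d))$.

Since $F$ and $F^{-1}$ are non-decreasing, $a$ is non-increasing.

**Definition 2** (Strong isotonicity)**.** For $c>0$, a function $g:\mathbb{R}^d\to\mathbb{R}$ is called *$c$-strongly isotonic* if

$$g(\boldsymbol{x})-g(\boldsymbol{y})\ge c\,\|\boldsymbol{x}-\boldsymbol{y}\|_\infty\quad\text{whenever }\boldsymbol{x}\ge\boldsymbol{y}. \tag{1}$$

### B. Antithetic Variates

The following statement combines Theorems 5 and 6 of [2].

**Theorem 1** (Strong antithetic variance reduction inequality [2])**.** *Let $\boldsymbol{X}=(X_1,\dots,X_d)$ have i.i.d. entries with continuous CDF $F$ and antithetic index $\tau>0$. Let $\boldsymbol{g}=(g_1,\dots,g_p):\mathbb{R}^d\to\mathbb{R}^p$ have $c$-strongly isotonic components, and suppose that $\mathbb{E}[\|\boldsymbol{g}(\boldsymbol{X})\|_2^2]<+\infty$. Then*

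$$\operatorname{cov}\big(g_i(\boldsymbol{X}),g_i(\boldsymbol{a}(\boldsymbol{X}))\big)\le-c^2\tau d\qquad\text{for all } i\in\{1,\dots,p\}. \tag{2}$$

*Moreover, the estimator $\boldsymbol{G}\triangleq(\boldsymbol{g}(\boldsymbol{X})+\boldsymbol{g}(\boldsymbol{a}(\boldsymbol{X})))/2$ satisfies*

$$\mathbb{E}[\boldsymbol{G}]=\mathbb{E}[\boldsymbol{g}(\boldsymbol{X})],\qquad \operatorname{var}(\boldsymbol{G})\le\frac{\operatorname{var}(\boldsymbol{g}(\boldsymbol{X}))-c^2\tau pd}{2}. \tag{3}$$

We prove this in Section III-A. The conclusion of [2] remarks that the inputs may be allowed different antithetic indices. Our calculation gives the following version of that extension with no additional work. Here $\boldsymbol{e}_k$ denotes the $k$th standard basis vector.

**Proposition 2** (Unequal distributions and rates)**.** *Let $X_1,\dots,X_d$ be independent, with continuous CDFs, finite second moments, antithetic maps $a_k$, and antithetic indices $\tau_k$. Let $C\in[0,\infty)^{p\times d}$, and suppose that $\boldsymbol{g}:\mathbb{R}^d\to\mathbb{R}^p$ satisfies $\mathbb{E}[\|\boldsymbol{g}(\boldsymbol{X})\|_2^2]<+\infty$ and*

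$$g_i(\boldsymbol{x}+t\boldsymbol{e}_k)-g_i(\boldsymbol{x})\ge C_{ik}\,t\qquad\text{for all } i,\ k,\ \boldsymbol{x},\text{ and } t\ge0.$$

*Define $\boldsymbol{G}$ as above, using $\boldsymbol{a}(\boldsymbol{x})=(a_1(x_1),\dots,a_d(x_d))$. Then*

$$\operatorname{var}(\boldsymbol{G})\le\frac12\Big(\operatorname{var}(\boldsymbol{g}(\boldsymbol{X}))-\sum_{i=1}^p\sum_{k=1}^d C_{ik}^2\,\tau_k\Big),$$

*with equality when $\boldsymbol{g}(\boldsymbol{x})=C\boldsymbol{x}$.*

We prove this in Section III-B. In particular, the $c$-strongly isotonic functions $g_i(\boldsymbol{x})=c(x_1+\dots+x_d)$ attain equality in (3).

## III. Proofs of Main Results

### A. Proof of Theorem 1

*Proof.* We may take $X_k=F^{-1}(U_k)$ with $U_1,\dots,U_d$ i.i.d. $\mathsf{Unif}(0,1)$. Then $a(X_k)=F^{-1}(1-U_k)$, so $\boldsymbol{a}(\boldsymbol{X})$ has the same law as $\boldsymbol{X}$. In particular, $\mathbb{E}[\boldsymbol{G}]=\mathbb{E}[\boldsymbol{g}(\boldsymbol{X})]$.

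Fix a component $g=g_i$ and an independent copy $\boldsymbol{X}'$ of $\boldsymbol{X}$. Let $\boldsymbol{X}^{(k)}$ be $\boldsymbol{X}$ with its $k$th entry replaced by $X_k'$, and let

$$\boldsymbol{Y}^{(k)}\triangleq\boldsymbol{a}(X_1,\dots,X_k,X'_{k+1},\dots,X'_d),\qquad 0\le k\le d.$$

Each of these vectors has the law of $\boldsymbol{X}$, so the products below are integrable. Writing $D_k\triangleq g(\boldsymbol{Y}^{(k)})-g(\boldsymbol{Y}^{(k-1)})$, we have

$$\begin{aligned}
\operatorname{cov}\big(g(\boldsymbol{X}),g(\boldsymbol{a}(\boldsymbol{X}))\big)
&\overset{\text{(a)}}{=}\sum_{k=1}^d\mathbb{E}\big[g(\boldsymbol{X})\,D_k\big]\\
&\overset{\text{(b)}}{=}\frac12\sum_{k=1}^d\mathbb{E}\big[\big(g(\boldsymbol{X})-g(\boldsymbol{X}^{(k)})\big)D_k\big]\\
&\overset{\text{(c)}}{\le}\frac{c^2}{2}\sum_{k=1}^d\mathbb{E}\big[(X_k-X_k')\big(a(X_k)-a(X_k')\big)\big]\\
&\overset{\text{(d)}}{=}-c^2\tau d.
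\end{aligned} \tag{4}$$

The four steps are justified as follows.

(a) The $D_k$ sum to $g(\boldsymbol{a}(\boldsymbol{X}))-g(\boldsymbol{a}(\boldsymbol{X}'))$, and $\boldsymbol{X}'$ is an independent copy of $\boldsymbol{X}$.

(b) Swapping $X_k$ with $X_k'$ preserves the law of $(\boldsymbol{X},\boldsymbol{X}')$. It turns $\boldsymbol{X}$ into $\boldsymbol{X}^{(k)}$ and interchanges $\boldsymbol{Y}^{(k)}$ with $\boldsymbol{Y}^{(k-1)}$. Hence $\mathbb{E}[g(\boldsymbol{X})D_k]=-\mathbb{E}[g(\boldsymbol{X}^{(k)})D_k]$.

(c) Both factors are increments of $g$ in the $k$th coordinate alone. If $X_k\ge X_k'$, then $a(X_k)\le a(X_k')$, and (1) gives

$$g(\boldsymbol{X})-g(\boldsymbol{X}^{(k)})\ge c(X_k-X_k')\ge0,\qquad D_k\le c\big(a(X_k)-a(X_k')\big)\le0.$$

If $X_k<X_k'$, these inequalities are all reversed. In either case, multiplying them gives (c) pointwise.

(d) On expanding the product, each expectation equals $2\operatorname{cov}(X_k,a(X_k))=-2\tau$.

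This proves (2). Since $g_i(\boldsymbol{X})$ and $g_i(\boldsymbol{a}(\boldsymbol{X}))$ have equal variances, it follows that

$$\operatorname{var}(\boldsymbol{G})=\sum_{i=1}^p\frac{\operatorname{var}(g_i(\boldsymbol{X}))+\operatorname{cov}\big(g_i(\boldsymbol{X}),g_i(\boldsymbol{a}(\boldsymbol{X}))\big)}{2}\le\frac{\operatorname{var}(\boldsymbol{g}(\boldsymbol{X}))-c^2\tau pd}{2}.\qquad\square$$

*Remark.* The finite second moment required in Definition 1 does not restrict Theorem 1, because the hypotheses on $\boldsymbol{g}$ imply it. Indeed, (1) gives $c|X_1-X_1'|\le|g(\boldsymbol{X})-g(\boldsymbol{X}^{(1)})|$, and the right side is square-integrable. By Fubini's theorem, $\mathbb{E}[(X_1-x)^2]<+\infty$ for some $x\in\mathbb{R}$.

### B. Proof of Proposition 2

*Proof.* Repeat the preceding proof, using the CDF of $X_k$ and the map $a_k$ in coordinate $k$. Steps (a) and (b) are unchanged. The $k$th term in (c) involves only increments of $g_i$ in coordinate $k$, so its constant $c^2$ becomes $C_{ik}^2$. The $k$th expectation in (d) becomes $-2\tau_k$. Summing over $i$ gives the bound. When $\boldsymbol{g}(\boldsymbol{x})=C\boldsymbol{x}$, step (c), which is the only inequality, is an equality. $\square$

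## IV. Conclusion

We derived the strong antithetic variance reduction inequality of [2] from the single calculation (4). The calculation also explains the constant: each time one input of the second sample is changed from independent to antithetic, the covariance of each output falls by at least $c^2\tau$. Since (a) and (b) are identities that do not use monotonicity, they may also be a useful starting point for bounds that depend on average rather than worst-case growth rates.

## Appendix: Relation to Harris's Inequality

Although (2) is a quantitative strengthening of the classical antithetic inequality, it is also a single instance of Harris's inequality. The device that shows this, adding and subtracting a linear function, is familiar from Newman's covariance inequalities for associated variables [12].

Harris's inequality [4], [5] states that $\operatorname{cov}(\varphi(\boldsymbol{U}),\psi(\boldsymbol{U}))\le0$ whenever $\boldsymbol{U}$ is uniform on $(0,1)^d$, both functions are square-integrable, $\varphi$ is non-decreasing in each argument, and $\psi$ is non-increasing in each argument.

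In the setting of Section III-A, define

$$B(f,h)\triangleq\operatorname{cov}\big(f(\boldsymbol{X}),h(\boldsymbol{a}(\boldsymbol{X}))\big),\qquad \ell(\boldsymbol{x})\triangleq c(x_1+\dots+x_d).$$

The bilinear form $B$ is symmetric, because replacing every $U_k$ by $1-U_k$ interchanges $\boldsymbol{X}$ and $\boldsymbol{a}(\boldsymbol{X})$. Independence gives $B(\ell,\ell)=-c^2\tau d$. By (1), both $g+\ell$ and $g-\ell$ are non-decreasing in each argument. Since $\boldsymbol{X}$ is non-decreasing and $\boldsymbol{a}(\boldsymbol{X})$ is non-increasing in $\boldsymbol{U}$, Harris's inequality yields

$$0\ge B(g+\ell,g-\ell)=B(g,g)-B(\ell,\ell)=B(g,g)+c^2\tau d,$$

which is (2). This derivation leaves the multivariate step to Harris's inequality, whereas the proof in Section III-A carries it out.
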